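\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}
\begin{frontmatter}
\title{Optimal dependence on the initial time in deviation inequalities for a supercritical branching process in a random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a branching process $(Z_n)$ in an i.i.d.\ environment in which every individual has at least one child and the logarithm $X$ of the offspring mean has variance $\sigma^2\in(0,\infty)$. Let $(W_n)$ be the normalized population size. Xu's deviation inequalities for $\ln(Z_{n_0+n}/Z_{n_0})$ rest on the bound $\PP(W_{n_0+n}/W_{n_0}>K)\le 1/K$. We determine how far this bound improves as $n_0$ grows. For every such process and every $K>1$, with no offspring moment beyond the mean, the probability is $O(n_0^{-1/2})$ uniformly in $n$. The probability that the event occurs for some $n$ is $O(n_0^{-1/2}\ln n_0)$. For non-lattice $X$, the best asymptotic constants are $\frac{1}{\sigma\sqrt{2\pi}}\ln\frac{K}{K-1}$ and one half of this number: for each such law of $X$ we construct one process that attains both along a subsequence. For Galton--Watson processes there is no universal rate. The proofs use a local limit theorem for $\ln Z_n$ that does not require the $Z\ln Z$ condition.
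\end{abstract}

\begin{keyword}
Deviation inequalities; Branching processes; Random environment; Lower bounds; Local limit theorem
\MSC primary 60J80; 60K37; secondary 60E15; 60F10
\end{keyword}
\end{frontmatter}

\section{Introduction}

Branching processes in a random environment (BPRE) go back to Smith and Wilkinson \cite{SW}. They are Galton--Watson processes whose offspring law is drawn afresh in each generation. Let $\xi=(\xi_0,\xi_1,\dots)$ be an i.i.d.\ sequence, and let each $\xi_n$ determine a law $\{p_i(\xi_n):i\ge0\}$ with finite mean $m_n$. Set
$$Z_0=1,\qquad Z_{n+1}=\sum_{i=1}^{Z_n}N_{n,i},\quad n\ge0,$$
where, given $\xi$, the $N_{n,i}$ are independent and $N_{n,i}$ has the law determined by $\xi_n$. We write $\PP_\xi,\EE_\xi$ for the quenched probability and expectation, and $\PP,\EE$ for the annealed ones. Put
$$\Pi_n=\prod_{i=0}^{n-1}m_i,\qquad X_i=\ln m_{i-1},\qquad S_n=\sum_{i=1}^nX_i,\qquad W_n=\frac{Z_n}{\Pi_n},$$
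and let $\mu$ and $\sigma^2$ be the mean and variance of $X=X_1$. Throughout the paper, except in Theorem \ref{thGW}, we assume that
\begin{equation}\label{A}
p_0(\xi_0)=0\quad\PP\text{-a.s.}\qquad\text{and}\qquad 0<\sigma^2<\infty .
\end{equation}
Then $X\ge0$ and $\mu>0$. The growth of the population between times $n_0$ and $n_0+n$ has an environmental part and a demographic part:
\begin{equation}\label{dec}
\ln\frac{Z_{n_0+n}}{Z_{n_0}}=(S_{n_0+n}-S_{n_0})+\ln W_{n_0,n},\qquad W_{n_0,n}=\frac{W_{n_0+n}}{W_{n_0}}.
\end{equation}

Large and moderate deviations of $\ln Z_n$ are treated, among others, by Bansaye and B\"oinghoff \cite{BB}, Buraczewski and Dyszewski \cite{BDy} and Grama, Liu and Miqueu \cite{GLM1}. Fan, Hu and Liu \cite{FHL} gave estimates that are uniform in $n_0$. These works put conditions on the offspring tails. Xu \cite{Xu} observed that upper deviation inequalities for \eqref{dec}, of Bernstein and other types, need conditions on $X$ alone. The reason is that the demographic part always satisfies Markov's inequality
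\begin{equation}\label{markov}
\PP(W_{n_0,n}>K)\le \frac1K .
\end{equation}

The bound \eqref{markov} does not depend on $n_0$, although $W_{n_0,n}$ is an average over $Z_{n_0}$ lines of descent. Decay in $n_0$ is known under additional moments. Extending work of Asmussen \cite{As}, Huang and Liu \cite{HL} proved that $W_n$ approaches its limit at the rate $o(n^{-\alpha})$ a.s.\ if $\EE W_1(\ln^+W_1)^{1+\alpha}<\infty$, where $\alpha>0$. Grama, Liu and Miqueu \cite{GLM2} obtained geometric bounds for the deviations of $Z_{n+1}/Z_n$ from $m_n$ if $\EE|Z_1-m_0|^p<\infty$ for some $p>1$. These rates degenerate as $\alpha\to0$ or $p\to1$. One might therefore expect that no rate holds under \eqref{A} alone, where the limit of $W_n$ may even vanish.

For Galton--Watson processes this expectation is correct. We show that it fails as soon as $\sigma>0$. For every process satisfying \eqref{A}, and $K$ bounded away from $1$, the bound \eqref{markov} can be multiplied by $Cn_0^{-1/2}$, where $C$ depends on the process. Its maximal version can be multiplied by $Cn_0^{-1/2}\ln n_0$. For each non-lattice law of $X$, an example shows that neither factor can be improved, and the upper and lower bounds agree even in the leading constant.

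Section 2 states the results, Section 3 applies them to confidence intervals, and Section 4 contains the proofs.

\section{Main results}

For $K>1$, denote
$$\ell(K)=\ln\frac{K}{K-1}=\sum_{p\ge1}\frac1{pK^p}.$$
The constants $C$ and $C_\eps$ may change from line to line. They depend on the law of the environment, offspring laws included, and on the indicated parameter, but never on $n_0$ or $n$. We call $X$ non-lattice if $|\EE e^{itX}|<1$ for all $t\ne0$.

\subsection{Inequalities for a fixed horizon}

The first theorem bounds the demographic part of \eqref{dec}, and then the whole sum.

\begin{theorem}\label{thA}
Let $\eps>0$. For all $n_0,n\ge1$ and $K\ge e^\eps$,
\begin{equation}\label{A1}
\PP(W_{n_0,n}>K)\le\frac{C_\eps}{K\sqrt{n_0}},
\end{equation}
and for all $t\in\mathbb R$,
\begin{equation}\label{A2}
\PP\Big(\ln\frac{Z_{n_0+n}}{Z_{n_0}}>t\Big)\le\PP(S_n>t-\eps)+\frac{C_\eps}{\sqrt{n_0}}\,\EE\big[e^{S_n-t};\,S_n\le t-\eps\big].
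\end{equation}
If $X$ is non-lattice, then for every $K>1$,
\begin{equation}\label{A3}
\limsup_{n_0\to\infty}\ \sqrt{n_0}\ \sup_{n\ge1}\PP(W_{n_0,n}>K)\le\frac{\ell(K)}{\sigma\sqrt{2\pi}}.
\end{equation}
\end{theorem}

Markov's inequality, applied given $\xi$, yields \eqref{A2} with $1$ in place of $C_\eps/\sqrt{n_0}$. For $n=1$, inequality \eqref{A1} is a bound on $\PP(Z_{n_0+1}/Z_{n_0}>Km_{n_0})$, the upper deviation probability of the Lotka--Nagaev ratio.

\subsection{Maximal inequality}

By Doob's inequality, \eqref{markov} remains true for $\sup_nW_{n_0,n}$. In the improved bound, the supremum costs a logarithm.

\begin{theorem}\label{thB}
Let $\eps>0$. For all $n_0\ge2$ and $K\ge e^\eps$,
\begin{equation}\label{B1}
\PP\Big(\sup_{n\ge1}W_{n_0,n}>K\Big)\le\frac{C_\eps\ln n_0}{K\sqrt{n_0}}.
\end{equation}
If $X$ is non-lattice, then for every $K>1$,
\begin{equation}\label{B2}
\limsup_{n_0\to\infty}\ \frac{\sqrt{n_0}}{\ln n_0}\,\PP\Big(\sup_{n\ge1}W_{n_0,n}>K\Big)\le\frac{\ell(K)}{2\sigma\sqrt{2\pi}}.
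\end{equation}
\end{theorem}

These two theorems have no counterpart for downward deviations. Indeed, by Tanny \cite{T88}, $W_n\to0$ a.s.\ when $\EE[W_1\ln Z_1]=\infty$, and then $\sup_n\PP(W_{n_0,n}<1/K)=1$ for every $n_0$.

\subsection{Lower bounds}

The next theorem shows that equality can hold in \eqref{A3} and \eqref{B2}, whichever non-lattice law of $X$ is prescribed. In particular, no moment or boundedness condition on $X$ leads to better rates.

\begin{theorem}\label{thC}
Fix a non-lattice law on $[0,\infty)$ with variance $\sigma^2\in(0,\infty)$. There exist a BPRE satisfying \eqref{A}, in which $X$ has this law, and sequences $n_0=n_0(j)\to\infty$ and $n=n(j)\to\infty$ such that, for every $K>1$, as $j\to\infty$,
\begin{align}
\PP(W_{n_0,n}>K)&\sim\frac{\ell(K)}{\sigma\sqrt{2\pi n_0}},\label{C1}\\
\PP\Big(\sup_{k\ge1}W_{n_0,k}>K\Big)&\sim\frac{\ell(K)\ln n_0}{2\sigma\sqrt{2\pi n_0}}.\label{C2}
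\end{align}
If moreover $X\le b$ for a constant $b$, then for every $\eps>0$ and $t=nb+\eps$,
\begin{equation}\label{C3}
\PP\Big(\ln\frac{Z_{n_0+n}}{Z_{n_0}}>t\Big)\ge\frac{1-o(1)}{\sigma\sqrt{2\pi n_0}}\,\EE e^{S_n-t}.
\end{equation}
\end{theorem}

For $t=nb+\eps$, the first term on the right of \eqref{A2} vanishes. Thus \eqref{C3} shows that the factor $n_0^{-1/2}$ in \eqref{A2} is optimal too. Passing to a subsequence is unavoidable in \eqref{C1} and \eqref{C2}; see \eqref{average} below.

When $\sigma=0$, the decay can be arbitrarily slow, even for $n=1$.

\begin{theorem}\label{thGW}
Let $m>1$, and let $(\delta_k)$ be a positive sequence tending to $0$. There is a Galton--Watson process with mean $m$ and $p_0=0$ such that, for every $K>1$,
$$\limsup_{n_0\to\infty}\ \delta_{n_0}^{-1}\,\PP(W_{n_0,1}>K)=\infty.$$
\end{theorem}

\subsection{Local limit theorem}

The factor $n_0^{-1/2}$ comes from the following result, in which $\varphi$ is the standard normal density.

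\begin{theorem}\label{thL}
For all $n\ge1$,
\begin{equation}\label{L1}
\sup_{y\in\mathbb R}\PP(y\le\ln Z_n\le y+1)\le \frac{C}{\sqrt n}.
\end{equation}
If $X$ is non-lattice, there is an increasing sequence $(a_n)$, with $a_{n+1}-a_n\to\mu$, such that for every $h>0$,
\begin{equation}\label{L2}
\lim_{n\to\infty}\ \sup_{y\in\mathbb R}\Big|\sigma\sqrt n\,\PP(y\le\ln Z_n\le y+h)-h\,\varphi\Big(\frac{y-a_n}{\sigma\sqrt n}\Big)\Big|=0.
\end{equation}
\end{theorem}

For random walks, \eqref{L2} is the theorem of Stone \cite{St}. For a BPRE with $\EE[(1+X^4)(1+W_1^p)]<\infty$ for some $p>1$, it follows, with $a_n=n\mu$, from the Edgeworth expansion of Buraczewski and Damek \cite{BDa}. We refer to Korshunov \cite{Ko} for local estimates for asymptotically homogeneous Markov chains.

\section{Application to confidence intervals}

In this section $n_0\ge2$, $\eps>0$ and $\delta\in(0,1)$, and $C_\eps$ is the larger of the constants in \eqref{A1} and \eqref{B1}. This constant depends on the offspring laws. If these are unknown, the statements below are guarantees for large $n_0$.

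\subsection{Confidence intervals for $\mu$}

A lower confidence bound based on the unobserved walk $S_n$ can be used with the population sizes instead.

\begin{proposition}
Let $(\Delta_n)$ be real numbers and
$$A_n=\frac1n\ln\frac{Z_{n_0+n}}{Z_{n_0}}-\Delta_n-\frac\eps n .$$
If $\PP(S_n>n\mu+n\Delta_n)\le\delta$, then $\PP(\mu\ge A_n)\ge1-\delta-C_\eps n_0^{-1/2}$. If $\PP(S_n>n\mu+n\Delta_n\text{ for some }n\ge1)\le\delta$, then
$$\PP(\mu\ge A_n\text{ for all }n\ge1)\ge1-\delta-C_\eps n_0^{-1/2}\ln n_0 .$$
\end{proposition}
\textit{Proof.} By \eqref{dec}, $\mu<A_n$ implies $S_{n_0+n}-S_{n_0}>n\mu+n\Delta_n$ or $W_{n_0,n}>e^\eps$. Apply \eqref{A1} and \eqref{B1}. \hfill$\Box$

\subsection{Confidence intervals for $Z_{n_0+n}$}

When the offspring means are recorded, \eqref{markov} gives the interval below with $K=1/\delta$. Our bounds allow a smaller $K$ for large $n_0$.

\begin{proposition}
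Let $K=\max\{e^\eps,\,C_\eps/(\delta\sqrt{n_0})\}$. With probability at least $1-\delta$,
$$Z_{n_0+n}\in[Z_{n_0},\ KZ_{n_0}m_{n_0}\cdots m_{n_0+n-1}].$$
If $C_\eps$ is replaced by $C_\eps\ln n_0$, this holds for all $n$ simultaneously.
\end{proposition}
\textit{Proof.} The sequence $(Z_n)$ is nondecreasing, and the upper endpoint is exceeded exactly when $W_{n_0,n}>K$. Apply \eqref{A1} and \eqref{B1}. \hfill$\Box$

\section{Proofs of Theorems}

The proof of Theorem \ref{thL} is given last and uses none of the other theorems. Let $\PP_z$ and $\PP_{\xi,z}$ be the annealed and quenched laws of the process started from $z$ individuals. Under these laws, $W_k=Z_k/(z\Pi_k)$. Let $\mathcal F_k$ be generated by $\xi$ and the $N_{j,i}$ with $j<k$.

By \eqref{A}, $\gamma:=\EE Z_1^{-1}<1$. The convexity of $1/x$ gives $\EE_z[z/Z_1]\le\gamma$, and hence
\begin{equation}\label{harm}
\EE e^{-S_k}\le\EE_z[z/Z_k]\le\gamma^k .
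\end{equation}
We also use the standard renewal bound
\begin{equation}\label{ren}
\sup_y\sum_{k\ge0}\PP(y\le S_k\le y+1)\le C.
\end{equation}

Part (i) of the next lemma is an immediate consequence of the classical identity of Sparre Andersen and Spitzer \cite{Sp}. It is the source of the constant $\ell(K)$. Part (ii) is a localized version.

\begin{lemma}\label{lemS}
Let $Y,Y_1,Y_2,\dots$ be i.i.d.\ and nonnegative, and put $f(z,\kappa)=\PP(Y_1+\dots+Y_z>\kappa z)$, so that $f(0,\kappa)=0$.

(i) If $\kappa>\EE Y$, then
$$\int_{\mathbb R}f(\fl{e^t},\kappa)\,dt\le\sum_{z\ge1}\frac{f(z,\kappa)}z\le\ln\frac{\kappa}{\kappa-\EE Y}.$$

(ii) Suppose that $Y>0$ and $\EE Y=1$, and put
\begin{equation}\label{rhochi}
\rho(v)=\EE[Y;Y\le e^v],\quad \chi(u)=e^{-u}\,\EE\min(Y,e^u)^2=\int e^{-|u-v|}d\rho(v).
\end{equation}
If $a<b$, $\eta>0$ and $\kappa-\eta>1$, then
$$\int_a^bf(\fl{e^t},\kappa)\,dt\le\ln\frac{\kappa-\eta-\rho(a)}{\kappa-\eta-\rho(b)}+\frac{2\chi(a)}{\eta^2}+\chi(b).$$
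\end{lemma}
\textit{Proof.} (i) The first inequality follows from $\ln(1+1/z)\le1/z$. Let $R_z=\sum_{i\le z}(Y_i-\kappa)$ and $\tau=\inf\{z\ge1:R_z\le0\}$. The identity mentioned above (see \cite[Section XII.7]{Fe}) reads
$$\sum_{z\ge0}s^z\PP(\tau>z)=\exp\Big\{\sum_{z\ge1}\frac{s^z}z\PP(R_z>0)\Big\},\qquad 0\le s<1.$$
Letting $s\uparrow1$, we get $\sum_zf(z,\kappa)/z=\ln\EE\tau$. Since $R_{\tau\wedge z}\ge-\kappa$, Wald's identity gives $(\kappa-\EE Y)\EE\tau\le\kappa$.

(ii) If $Y_1+\dots+Y_z>\kappa z$, then one of three events occurs. The first is that some term exceeds $e^b$. Its contribution to the integral is at most $\int_{-\infty}^be^t\PP(Y>e^b)dt\le\chi(b)$. The second is that the terms in $(0,e^a]$ add up to more than $(\rho(a)+\eta)z$. By Chebyshev's inequality, it contributes at most
$$\int_{\max(a,0)}^\infty\frac{\EE[Y^2;Y\le e^a]}{\eta^2\fl{e^t}}\,dt\le\frac{2\chi(a)}{\eta^2}.$$
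The third is that the terms in $(e^a,e^b]$ add up to more than $(\kappa-\eta-\rho(a))z$. For this event, apply (i) to $Y\ind_{\{e^a<Y\le e^b\}}$. \hfill$\Box$

\medskip
To average over $Z_{n_0}$, fix $h>0$ and put
$$\pi_h(x)=h^{-1}\,\PP(x\le\ln Z_{n_0}\le x+h).$$
Let $F(z,K)$ be the probability of $\{W_n>K\}$, or of $\{\sup_kW_k>K\}$, under $\PP_z$ or under $\PP_{\xi',z}$ for a fixed environment $\xi'$. Adding ancestors only increases the population, so $F(z,K)\le F(z',Ke^{-h})$ for $z\le z'\le e^hz$. Take $z'=\fl{e^x}$ and average over $x\in[\ln z,\ln z+h]$. This gives, for $0\le T\le\infty$,
\begin{equation}\label{up}
\sum_{z\le e^T}\PP(Z_{n_0}=z)F(z,K)\le\int_0^{T+h}\pi_h(x-h)F(\fl{e^x},Ke^{-h})\,dx.
\end{equation}
In the other direction, the sum of $1/z$ over the integers $z\ge z_0$ in $[e^{-h}z',z']$ is at most $h+1/z_0$. Hence, for $z_0\ge1$,
\begin{equation}\label{low}
\sum_{z'}\PP(Z_{n_0}=z')F(z',K)\ge\frac{h}{h+1/z_0}\sum_{z\ge z_0}\frac{\pi_h(\ln z)}{z}F(z,Ke^h).
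\end{equation}

\subsection{Proof of Theorem \ref{thA}}

The future environment $\xi'=(\xi_{n_0},\xi_{n_0+1},\dots)$ is independent of $Z_{n_0}$. Given $\xi'$ and $Z_{n_0}=z$, the variable $W_{n_0,n}$ is the average of $z$ i.i.d.\ positive variables with mean $1$, whose law does not depend on $z$. By \eqref{up} and Lemma \ref{lemS}(i), for $K>e^h$,
\begin{equation}\label{cond}
\PP(W_{n_0,n}>K\mid\xi')\le\ell(Ke^{-h})\,\sup_x\pi_h(x).
\end{equation}
For $h=\eps/2$ and $K\ge e^\eps$, the right side is at most $C_\eps/(K\sqrt{n_0})$ by \eqref{L1}. This proves \eqref{A1}.

In \eqref{cond}, $K$ may depend on $\xi'$. Taking $K=\exp\{t-(S_{n_0+n}-S_{n_0})\}$ on the event where this number is at least $e^\eps$, we obtain \eqref{A2}.

If $X$ is non-lattice, then $\sqrt{n_0}\sup_x\pi_h(x)\to1/(\sigma\sqrt{2\pi})$ by \eqref{L2}. Letting $n_0\to\infty$ and then $h\to0$ in \eqref{cond} gives \eqref{A3}. \hfill$\Box$

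\subsection{Proof of Theorem \ref{thB}}

The supremum over the horizon is not an i.i.d.\ average, so Lemma \ref{lemS}(i) does not apply to it. It is replaced by the following estimate for
$$J(y,T,K)=\int_y^{y+T}\PP_{\fl{e^x}}\Big(\sup_kW_k>K\Big)dx.$$

\begin{proposition}\label{propJ}
For $y\ge0$, $T\ge2$ and $K\ge e^\eps$, we have $J(y,T,K)\le C_\eps K^{-1}\ln T$. For fixed $K>1$,
$$\limsup_{y,T\to\infty}\frac{J(y,T,K)}{\ln T}\le\ell(K).$$
\end{proposition}

We shall show that generation $k$ contributes at most about $\ell(K)/k$ to $J$, and that the generations $k\ge T$ contribute $O(1)$ in total.

Let $Y_{k,i}=N_{k,i}/m_k$. Let $f_k,\rho_k,\chi_k$ be the functions of Lemma \ref{lemS} for the quenched law of $Y_{k,1}$; they depend only on $\xi_k$. Put
$$\bar\rho=\EE\rho_0,\qquad\bar\chi=\EE\chi_0,\qquad w_k(x)=\prod_{i<k}\rho_i(x+S_i).$$
Since $\rho_k$ and $\bar\rho$ are distribution functions, $\int\chi_k(u)du=2$ and
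\begin{equation}\label{beta}
\int\bar\rho(v-)^s\,d\bar\rho(v)\le\frac1{s+1},\qquad s\ge0.
\end{equation}

\begin{lemma}
For all $k\ge0$, $T\ge2$ and $x\in\mathbb R$,
\begin{align}
\int_{\mathbb R}\bar\chi(u)\big(\EE w_k(u-S_k)\big)^{1/2}du&\le\frac C{k+1},\label{wa}\\
\sum_{k\ge T}\EE[w_k(x)\bar\chi(x+S_k)]&\le\frac CT.\label{wb}
\end{align}
\end{lemma}
\textit{Proof.} Let $j=\fl{k/2}$ and $v\in\mathbb R$. If $S_k-S_j>u-v$, then $w_k(u-S_k)\le\prod_{i<j}\rho_i(v-)$. By \eqref{harm},
$$\EE w_k(u-S_k)\le\bar\rho(v-)^j+e^{u-v}\gamma^{k/2}.$$
Take square roots, integrate against $e^{-|u-v|}du\,d\bar\rho(v)$ and use \eqref{beta}. This gives \eqref{wa}.

Now let $j=\fl{T/2}$ and $k\ge T$. If $x+S_j<v$, then $w_k(x)\le\prod_{i<j}\rho_i(v-)$. Otherwise $e^{-|x+S_k-v|}\le e^{-(S_k-S_j)}$. Using \eqref{ren}, given $\xi_0,\dots,\xi_{j-1}$, in the first case and \eqref{harm} in the second, we get
$$\sum_{k\ge T}\EE\big[w_k(x)e^{-|x+S_k-v|}\big]\le C\bar\rho(v-)^j+C\gamma^{T/2}.$$
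Integration against $d\bar\rho(v)$ gives \eqref{wb}. \hfill$\Box$

\medskip\noindent
\textit{Proof of Proposition \ref{propJ}.} We shift the variable of integration by $\ln K$. Thus $x\ge y+\ln K$, the process starts from $z=\fl{e^x/K}$, and $Kz\le e^x\le2Kz$.

\textit{Step 1: the bound of order $\ln T$.} Let $1<K_1<K$. Choose a nondecreasing $C^2$ function $\Phi$ that equals $0$ on $(-\infty,K_1]$ and $1$ on $[K,\infty)$, with $|\Phi''|\le C(K-K_1)^{-2}$. Put $\tau=\inf\{k:W_k>K\}$ and
$$D_k=\ind_{\{\tau>k\}}\big(\EE_z[\Phi(W_{k+1})\mid\mathcal F_k]-\Phi(W_k)\big)^+ .$$
Since $\Phi(W_0)=0$, we have $\PP_z(\tau<\infty)\le\sum_k\EE_zD_k$.

In $W_{k+1}=(z\Pi_k)^{-1}\sum_{i\le Z_k}Y_{k,i}$, replace each $Y_{k,i}$ by $\min(Y_{k,i},e^{x+S_k})$, and call the result $W'$. If $W'\ne W_{k+1}$, both are at least $K$. Hence $\Phi(W')=\Phi(W_{k+1})$. Given $\mathcal F_k$, the mean of $W'$ is at most $W_k$, and by \eqref{rhochi} its variance is at most $2KW_k\chi_k(x+S_k)$. Taylor's formula at the mean gives
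\begin{equation}\label{crude}
D_k\le A\,\ind_{\{\tau>k\}}W_k\,\chi_k(x+S_k),\qquad A=\frac{CK}{(K-K_1)^2}.
\end{equation}

Next we use the classical truncation of the family tree (compare \cite{As,T88}). Delete every family with $Y_{j,i}>e^{x+S_j}$, together with its descendants. Let $\widetilde W_k$ be the remaining size of generation $k$ divided by $z\Pi_k$. A deleted family forces $W_{j+1}>K$, so $\widetilde W_k=W_k$ on $\{\tau>k\}$. By induction on $k$,
\begin{equation}\label{trunc}
\EE_{\xi,z}\widetilde W_k=w_k(x),\qquad \mathrm{Var}_{\xi,z}\widetilde W_k\le2KV_k(x),
\end{equation}
where $V_k(x)=\sum_{i<k}\chi_i(x+S_i)$. As $\chi_k$ is independent of $(w_k,S_k)$, it follows that $\EE_zD_k\le A\,\EE[w_k(x)\bar\chi(x+S_k)]$.

Put $b_k(y)=\int_{y+\ln K}^\infty\EE_zD_k\,dx$. By \eqref{wb}, and by \eqref{wa} after the substitution $u=x+S_k$,
\begin{equation}\label{Jb}
J(y,T,K)\le\sum_{k<T}b_k(y)+CA,\qquad b_k(y)\le\frac{CA}{k+1}.
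\end{equation}
The choice $K_1=Ke^{-\eps/2}$ proves the first assertion. Since $K_1$ can be taken arbitrarily close to $K$, the second assertion follows from \eqref{Jb} once we prove that
\begin{equation}\label{goal}
\limsup_{k,y\to\infty}k\,b_k(y)\le\ell(K_1).
\end{equation}

\textit{Step 2: removing atypical histories.} Fix $\delta,\eta\in(0,1)$, with $\eta$ so small that $K_2=K_1e^{-2\eta}$ and $K_3=K_2-\eta$ exceed $1$. Let
$$\mathcal T=\{w_k(x)\ge\delta,\ W_k\le e^\eta w_k(x)\}.$$
The quantity $\EE_{\xi,z}[W_k;\tau>k,\mathcal T^c]$ is always at most $w_k(x)$. If $w_k(x)\ge\delta$, it is also at most $2K^2V_k(x)/(\eta\delta)^2$, by \eqref{trunc} and Chebyshev's inequality. Therefore
\begin{equation}\label{atyp}
\EE_{\xi,z}[W_k;\tau>k,\mathcal T^c]\le\sqrt{w_k(x)}\Big(\sqrt\delta+\frac{2K}{\eta\delta}\sqrt{V_k(x)}\Big).
\end{equation}
The $i$-th term of $V_k(u-S_k)$ is $\chi_i$ evaluated at $u-X_{i+1}-(S_k-S_{i+1})$. This point is at least $y$ if $u-S_k\ge y$. The variable $S_k-S_{i+1}$ is independent of $\xi_i$ and distributed as $S_{k-i-1}$. Also, $\chi_i(u')\le e^{|u'-u''|}\chi_i(u'')$. Hence \eqref{ren} gives, for all $k$ and $u$,
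$$\EE[V_k(u-S_k);\,u-S_k\ge y]\le C\int_y^\infty\bar\chi(v)\,dv .$$
By \eqref{crude}, \eqref{atyp}, the Cauchy--Schwarz inequality and \eqref{wa}, the contribution of $\mathcal T^c$ to $b_k(y)$ is at most
\begin{equation}\label{err1}
\frac{CA}{k+1}\Big(\sqrt\delta+\frac{K}{\eta\delta}\Big(\int_y^\infty\bar\chi(v)\,dv\Big)^{1/2}\Big).
\end{equation}

\textit{Step 3: the main term.} On $\{x:w_k(x)\ge\delta\}$ define
$$t(x)=x+S_k+\ln(w_k(x)/K)+\eta.$$
Since $w_k$ is nondecreasing, $t$ is increasing and does not shrink distances. So the image of Lebesgue measure under $t$ is dominated by Lebesgue measure. Take $y$ so large that $z\ge e^{x-\eta}/K$. On $\mathcal T$ we then have $Z_k\le e^{t(x)}$ and $K_1z\Pi_k\ge K_2e^{t(x)}/w_k(x)$, whence
$$D_k\le\PP_z(W_{k+1}>K_1\mid\mathcal F_k)\le f_k\big(\fl{e^{t(x)}},K_2/w_k(x)\big).$$

Fix $M>0$. Put $l=k-\lceil\sqrt k\rceil$ and
$$\mathcal E=\{S_k-S_l\ge M+\ln(K/\delta)+2\ln k\}.$$
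By \eqref{crude} and \eqref{harm}, the contribution of $\mathcal E^c$ to $b_k(y)$ is at most $2A\,\PP(\mathcal E^c)=o(1/k)$. For $s\in[0,M)$ and $j\in\mathbb Z$, put
$$u_j=s+jM,\qquad \omega_j=\prod_{i<l}\rho_i(u_j-2\ln k).$$
Suppose that $\mathcal T\cap\mathcal E$ occurs and $t(x)\in[u_j,u_{j+1})$. Then $x+S_l\le u_j-2\ln k$, and so $\delta\le w_k(x)\le\omega_j$. Hence the contribution of $\mathcal T\cap\mathcal E$ to $b_k(y)$ is at most
$$\EE\sum_j\ind_{\{\omega_j\ge\delta\}}\int_{u_j}^{u_{j+1}}f_k(\fl{e^t},K_2/\omega_j)\,dt .$$
We apply Lemma \ref{lemS}(ii), noting that $K_2/\omega_j-\eta\ge K_3/\omega_j$ and $\ind_{\{\omega_j\ge\delta\}}\le\omega_j/\delta\le\omega_{j+1}/\delta$. The last expression is then at most $I_1+I_2$, where
$$I_1=\EE\sum_j\ln\frac{K_3-\omega_j\rho_k(u_j)}{K_3-\omega_j\rho_k(u_{j+1})},\qquad I_2=\frac4{\delta\eta^2}\sum_j\bar\rho(u_j-2\ln k)^l\,\bar\chi(u_j).$$
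Put $\alpha_p(u)=\EE\rho_0(u)^p$. The variable $\omega_j$ is independent of $\rho_k$, and $\EE\omega_j^p\le\alpha_p(u_j)^l$. Expanding the logarithm, we get
$$I_1\le\sum_{p\ge1}\frac1{pK_3^p}\sum_j\alpha_p(u_j)^l\big(\alpha_p(u_{j+1})-\alpha_p(u_j)\big)\le\frac{\ell(K_3)}{l+1},$$
because the inner sum is a lower Riemann sum for $\int_0^1a^l\,da$. The average of $I_2$ over $s\in[0,M)$ is
$$\frac4{\delta\eta^2M}\iint\bar\rho(u-2\ln k)^le^{-|u-v|}\,du\,d\bar\rho(v)\le\frac4{\delta\eta^2M}\Big(\frac2{l+1}+\frac1{k^2}\Big).$$
Here we used \eqref{beta} on $\{u<v+2\ln k\}$ and $\bar\rho\le1$ elsewhere. Together with \eqref{err1}, these estimates give
$$\limsup_{k,y\to\infty}k\,b_k(y)\le\ell(K_3)+CA\sqrt\delta+\frac8{\delta\eta^2M}.$$
Letting $M\to\infty$, then $\delta\to0$, then $\eta\to0$ proves \eqref{goal}. \hfill$\Box$

\medskip
We now prove the theorem. By Jensen's inequality, $\EE\ln Z_{n_0}\le n_0\mu$, so $\PP(\ln Z_{n_0}>n_0^2)\le\mu/n_0$. By Doob's inequality and \eqref{up},
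\begin{equation}\label{Bsplit}
\PP\Big(\sup_nW_{n_0,n}>K\Big)\le\frac\mu{Kn_0}+\int_0^{n_0^2+h}\!\pi_h(x-h)\,\PP_{\fl{e^x}}\Big(\sup_kW_k>Ke^{-h}\Big)dx.
\end{equation}
With $h=\eps/2$, \eqref{L1} and Proposition \ref{propJ} give \eqref{B1}.

Let $X$ be non-lattice and fix $h<\ln K$. On $\{|x-a_{n_0}|>\sqrt{n_0}\ln n_0\}$, \eqref{L2} gives $\pi_h(x-h)=o(n_0^{-1/2})$ uniformly. By the first part of Proposition \ref{propJ}, this set contributes $o(n_0^{-1/2}\ln n_0)$. By the second part, the remaining interval contributes at most
$$\frac{1+o(1)}{\sigma\sqrt{2\pi n_0}}\,\ell(Ke^{-h})\ln\big(2\sqrt{n_0}\ln n_0\big).$$
Letting $n_0\to\infty$ and then $h\to0$ gives \eqref{B2}. \hfill$\Box$

\medskip
We record a by-product. By \eqref{harm} and the strong Markov property, the expected number of visits of $\ln Z_n$ to an interval of length $h$ is bounded uniformly in the interval. Summing \eqref{Bsplit} over $n_0$ therefore gives, for fixed $K>1$,
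\begin{equation}\label{average}
\sum_{n_0\le N}\PP\Big(\sup_nW_{n_0,n}>K\Big)=O(\ln N).
\end{equation}
So \eqref{C1} and \eqref{C2} cannot hold along all integers $n_0$.

\subsection{Proof of Theorem \ref{thC}}

In our example, a small part of the offspring mean is carried by very large and very rare broods. Their sizes lie close to the typical value of $Z_{n_0}$ on the logarithmic scale.

\textit{The offspring laws.} Take $\xi_k=m_k$, where $\ln m_k$ has the prescribed law. Fix $q_1\in(0,1/e)$ with $\PP(m_0\ge1+2q_1)>0$, and put $\iota_k=\ind_{\{m_k\ge1+2q_1\}}$. Let $q_1>q_2>\cdots$ tend to $0$, put $c_r=q_r-q_{r+1}$, and let $1=L_0<L_1<\cdots$ be integers. Given $\xi$, an individual of generation $k$ has
\begin{equation}\label{law}
B+\iota_k\sum_{r\ge1}L_rP_r
\end{equation}
children, where the variables are independent, $P_r$ is Poisson with mean $c_r/L_r$, and $B$ has mean $m_k-\iota_kq_1$ and takes only the floor and the ceiling of this number as values. This law has mean $m_k$, and $B\ge1$, so \eqref{A} holds. We say that the individual has $P_r$ broods of type $r$.

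Let $Z^{(r)}$ be the subprocess obtained by deleting all broods of type at least $r$, with their descendants. Its offspring mean in generation $k$ is $m_k'=m_k-\iota_kq_r$. Its offspring variance is at most $v_r(m_k'-1)$, where
$$v_r=1+q_1^{-1}\sum_{s<r}c_sL_s\le1+L_{r-1}.$$
Put $\theta_k=\prod_{i<k}(1-\iota_iq_r/m_i)$. The series $\sum_k(m'_k-1)/(m_0'\cdots m_k')$ telescopes and is at most $1$. So the martingale $Z_k^{(r)}/(z\Pi_k\theta_k)$ has quenched variance at most $v_r/z$. By Doob's inequality, for every $\xi$ and $\eta>0$,
\begin{equation}\label{doob}
\PP_{\xi,z}\big(Z_k^{(r)}\ge(1-\eta)z\Pi_k\theta_k\text{ for all }k\big)\ge1-\frac{v_r}{\eta^2z}.
\end{equation}

\textit{The effect of one type of brood.} Put
$$T_r=\lceil q_r^{-1}\ln(1/q_r)\rceil,\qquad H_r=q_r^{-1}\ln^2(1/q_r),$$
and suppose that
\begin{equation}\label{gap}
\ln L_r-\ln L_{r-1}\ge3H_r,\qquad r\ge1.
\end{equation}
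The sets $\mathcal Z_r=\{z\in\mathbb N:|\ln z-\ln L_r|\le H_r\}$ are then disjoint. By the law of large numbers, the events
$$\Omega_r=\Big\{S_{T_r}\le \frac{H_r}2,\ \ \sum_{k<T_r}\frac{\iota_k}{m_k}\ge\frac{T_r}{\sqrt{\ln(1/q_r)}}\Big\}$$
have probability tending to $1$.

\begin{lemma}\label{lemE}
Assume \eqref{gap} and fix $\eps>0$. As $r\to\infty$, uniformly in $\xi\in\Omega_r$ and $e^\eps\le K\le e^{H_r/4}$,
$$\sum_{z\in\mathcal Z_r}\frac1z\,\PP_{\xi,z}\Big(\sup_kW_k>K\Big)\ge(1-o(1))\frac{c_r}{q_r}\,\ell(K).$$
Along the indices $r$ with $q_{r+1}=q_r^2$, the same bound holds with $W_{T_r}$ in place of $\sup_kW_k$.
\end{lemma}
\textit{Proof.} We first allow $e^\eps\le K\le e^{H_r/3}$. Fix $\eta\in(0,1)$ and put
$$\tau_r=\inf\{k:W_k>K,\ Z_k\ge L_r\},\qquad z_k^*=\frac{L_r}{\Pi_{k+1}(K-(1-\eta)\theta_{k+1})}.$$
Call a generation $k<T_r$ good for $z$ if $\iota_k=1$ and $z<z_k^*$. By \eqref{gap}, the event in \eqref{doob} has probability $1-o(1)$, uniformly in $z\in\mathcal Z_r$. Suppose that it occurs, and that a member of $Z^{(r)}$ in a good generation $k$ has a brood of type $r$. Then
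$$Z_{k+1}\ge Z^{(r)}_{k+1}+L_r>Kz\Pi_{k+1},$$
so $\tau_r\le T_r$. Given $\xi$ and $Z^{(r)}$, the number of such broods is Poisson. On the event in \eqref{doob}, its mean is at least
$$\Lambda_z=(1-\eta)\,c_r\sum_{k\text{ good for }z}\frac{z\Pi_k}{L_r}\,\theta_k .$$
For good $k$, the numbers $z\Pi_k/L_r$ are at most $1/(K-1)$, and each is at least $1+2q_1$ times the preceding one. Hence $\Lambda_z\le C_\eps c_r\to0$, and
$$\PP_{\xi,z}(\tau_r\le T_r)\ge(1-o(1))\Lambda_z .$$

On $\Omega_r$ we have $L_re^{-5H_r/6}\le z_k^*\le L_r/(K-1)$ for $k<T_r$. So $\mathcal Z_r$ contains $(1+o(1))z_k^*$ integers below $z_k^*$. Since $\theta_k-\theta_{k+1}=q_r\iota_k\theta_k/m_k\le q_r$,
\begin{align*}
\sum_{z\in\mathcal Z_r}\frac{\Lambda_z}z&=(1-\eta+o(1))\,\frac{c_r}{q_r}\sum_{k<T_r}\frac{\theta_k-\theta_{k+1}}{K-(1-\eta)\theta_{k+1}}\\
&\ge(1-C_\eps\eta-o(1))\,\frac{c_r}{q_r}\int_{\theta_{T_r}}^1\frac{d\theta}{K-\theta}.
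\end{align*}
The last integral is at least $(1-\theta_{T_r})\ell(K)$, and $\theta_{T_r}\le\exp\{-\sqrt{\ln(1/q_r)}\}$ on $\Omega_r$. As $\eta$ is arbitrary,
\begin{equation}\label{taur}
\sum_{z\in\mathcal Z_r}\frac1z\,\PP_{\xi,z}(\tau_r\le T_r)\ge(1-o(1))\frac{c_r}{q_r}\,\ell(K).
\end{equation}
This proves the first assertion.

For the second, restart the process at time $\tau_r$ and apply \eqref{doob} with $r+1$ in place of $r$. We have $Z_{\tau_r}\ge L_r$ and $v_{r+1}\le1+L_{r-1}+c_rL_r/q_1=o(L_r)$. Over at most $T_r$ steps, the corresponding factor $\theta$ is at least $1-T_rq_r^2\to1$. Hence, on $\{\tau_r\le T_r\}$, the conditional probability of $W_{T_r}\ge(1-\eta)^2W_{\tau_r}$ given $\mathcal F_{\tau_r}$ tends to $1$ uniformly. Apply \eqref{taur} with $K/(1-\eta)^2$ in place of $K$, and let $\eta\to0$. \hfill$\Box$

\medskip
\textit{Choice of the parameters.} We proceed in stages $j=1,2,\dots$. Stage $j$ starts at an index $r_j$, with $r_1=1$, when $q_{r_j}$ and $L_{r_j-1}$ are already chosen. Let $y_j$ be a large number. For $r=r_j,r_j+1,\dots$ put $q_{r+1}=\frac{j}{j+1}q_r$, until the first index $r_j^*$ with
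$$q_{r_j^*}\le y_j^{-1/2+1/(j+2)}.$$
Then put $r_{j+1}=r_j^*+1$, $q_{r_{j+1}}=q_{r_j^*}^2$, and
$$L_r=\Big\lceil\exp\Big\{y_j+4\sum_{s=r_j}^rH_s\Big\}\Big\rceil,\qquad r_j\le r\le r_j^*.$$
For fixed $j$, the sum $\sum_{s=r_j}^{r_j^*}H_s$ is $O(y_j^{1/2-1/(j+2)}\ln^2y_j)$ as $y_j\to\infty$. We choose $y_j\ge\max\{j,\ln L_{r_j-1},q_{r_j}^{-j}\}$ so large that this sum is at most $\sqrt{y_j}/j$. Then \eqref{gap} holds, and
\begin{equation}\label{window}
0\le\ln z-y_j\le6\sqrt{y_j}/j\qquad\text{for }z\in\mathcal Z_r,\ r_j\le r\le r_j^*.
\end{equation}
Moreover, since $\ln(1+1/j)\le1/j$,
\begin{equation}\label{half}
\sum_{r_j\le r<r_j^*}\frac{c_r}{q_r}=\frac{r_j^*-r_j}{j+1}\ge\frac j{j+1}\ln\frac{q_{r_j}}{q_{r_j^*}}\ge\Big(\frac12-o(1)\Big)\ln y_j.
\end{equation}

\textit{Conclusion.} The process is now fixed. Let $(a_k)$ be its sequence from Theorem \ref{thL}, and put
$$n_0(j)=\min\{k:a_k\ge y_j\},\qquad n(j)=T_{r_j^*}.$$
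Then $n_0\sim y_j/\mu$ and $a_{n_0}-y_j=O(1)$. For fixed $h$, \eqref{L2} shows that $\pi_h(\ln z)\sim1/(\sigma\sqrt{2\pi n_0})$, uniformly over the $z$ in \eqref{window}.

Apply \eqref{low} with $z_0=e^{y_j}$, and then Lemma \ref{lemE} at the level $Ke^h$. The single index $r=r_j^*$, for which $c_r/q_r\to1$, gives the lower bound in \eqref{C1} with $\ell(Ke^h)$ in place of $\ell(K)$. The sum over $r_j\le r<r_j^*$, with \eqref{half}, does the same for \eqref{C2}. Now let $h\to0$. The matching upper bounds are \eqref{A3} and \eqref{B2}.

For \eqref{C3}, we argue in the same way given the future environment, with $r=r_j^*$ and $K=\exp\{t-(S_{n_0+n}-S_{n_0})\}$. Lemma \ref{lemE} applies because $\eps\le\ln K\le nb+\eps=o(H_r)$. Since $\ell(K)\ge1/K$, the probability in \eqref{C3} is at least
$$\frac{1-o(1)}{\sigma\sqrt{2\pi n_0}}\,\EE[e^{S_n-t};\Omega_r].$$
Finally, $\EE[e^{S_n};\Omega_r]\sim\EE e^{S_n}$, by the law of large numbers for the environment tilted by $e^X/\EE e^X$. \hfill$\Box$

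\subsection{Proof of Theorem \ref{thGW}}

Use the law \eqref{law} with $m_k=m\ge1+2q_1$ and $q_r=2^{1-r}q_1$. Suppose that $L_1,\dots,L_{r-1}$ have been chosen. Then $Z^{(r)}$ is a Galton--Watson process with mean $m'=m-q_r\ge1+q_1$, finite variance and $p_0=0$. So $Z_i^{(r)}/(m')^i$ has a positive finite limit a.s. Hence there is $A_r\ge1$ such that, with probability at least $1/2$,
$$A_r^{-1}\le Z_i^{(r)}/(m')^i\le A_r\qquad\text{for all }i.$$
Put $L_r=\lceil rA_r(m')^k\rceil$ for a large $k$, and condition on a path of $Z^{(r)}$ obeying these bounds. The number of broods of type at least $r$ born to members of $Z^{(r)}$ in generations $0,\dots,k-1$ is Poisson. Whatever the later $L_s>L_r$ are, its mean is at most $A_r(m')^kq_r/(q_1L_r)\le1$. The number of broods of type $r$ born to members in generation $k$ is an independent Poisson variable with mean at least $c_r/(2rA_r^2)$.

If the first number is zero and the second is not, then $Z_k=Z_k^{(r)}$ and $Z_{k+1}>L_r\ge rZ_k$. Therefore $\PP(W_{k,1}>r/m)\ge\kappa_r$ for some $\kappa_r>0$ that does not depend on $k$. It remains to choose $k\ge r$ so large that $L_r>L_{r-1}$ and $r\delta_k\le\kappa_r$. \hfill$\Box$

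\subsection{Proof of Theorem \ref{thL}}

We use inverse generating functions, as in the norming of Seneta \cite{Se} and Heyde \cite{He} and its extension to random environments by Tanny \cite{T78}. The function $\Psi_k(\lambda)=-\ln\EE_\xi e^{-\lambda N_{k,1}}$ is an increasing concave bijection of $(0,\infty)$. The ratio $\Psi_k(\lambda)/\lambda$ lies in $[1,m_k]$ and increases to $m_k$ as $\lambda\downarrow0$. Let $g_k$ be the inverse of $v\mapsto-\ln\Psi_k(e^{-v})$, and put
$$\tilde d_k(v)=v-g_k^{-1}(v),\qquad d_k(u)=g_k(u)-u=\tilde d_k(g_k(u)).$$
Both functions are continuous and nondecreasing, take values in $[0,X_{k+1}]$, and tend to $X_{k+1}$ at $+\infty$. In particular, $g_k$ is increasing and does not shrink distances.

Write $\Gamma_{k,n}=g_{n-1}\circ\dots\circ g_k$. Let $G$ be independent of everything else, with $\PP(G\le v)=\exp(-e^{-v})$, and put $U_n=\Gamma_{0,n}(G)$. Then
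$$\PP_\xi(U_n\le v)=\exp\{-\Psi_0\circ\dots\circ\Psi_{n-1}(e^{-v})\}=\EE_\xi\exp(-e^{-v}Z_n).$$
Together with \eqref{harm} and $\EE e^{-G}=1$, this shows that
\begin{equation}\label{gumbel}
U_n\overset{d}{=}\ln Z_n+G,\qquad\PP(U_n\le v)\le e^v\gamma^n .
\end{equation}

\textit{Step 1: proof of \eqref{L1}.} We adapt the antichain argument of Erd\H{o}s \cite{Er} and Rogozin \cite{Ro}. Since $\sigma>0$, there are $0\le\beta_1<\beta_2$, $u_*\in\mathbb R$ and $p>0$ such that each of the disjoint events $\{X\le\beta_1\}$ and $\{d_0(u_*)\ge\beta_2\}$ has probability at least $p$. We may therefore generate each $\xi_k$ as follows. With probability $2p$, draw one environment conditioned on each of the two events, and choose between them by a fair coin. Otherwise, draw from the residual law.

Let $u\ge u_*$. Condition on everything except the outcomes of the $N$ coins tossed in the first $n$ steps. Switching a coin from the first choice to the second increases $\Gamma_{0,n}(u)$ by at least $\beta_2-\beta_1$, because the later maps do not shrink distances. So the outcomes for which $\Gamma_{0,n}(u)$ lies in a given interval of length less than $\beta_2-\beta_1$ form an antichain. By Sperner's theorem, their probability is at most $2^{-N}\binom N{\fl{N/2}}\le(N+1)^{-1/2}$. As $N$ is binomial with parameters $n$ and $2p$,
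\begin{equation}\label{anti}
\sup_{u\ge u_*}\sup_y\PP(y\le\Gamma_{0,n}(u)\le y+1)\le C/\sqrt n .
\end{equation}
Conditioning on $U_{\fl{n/2}}$ and using \eqref{gumbel}, we get the same bound for $U_n$. Now \eqref{L1} follows from
$$\PP(y\le\ln Z_n\le y+1)\,\PP(0\le G\le1)\le\PP(y\le U_n\le y+2).$$

\textit{Step 2: the centering.} Put $\bar d=\EE d_0$, $a_0=u_*$ and $a_{i+1}=a_i+\bar d(a_i)$. The increments $a_{i+1}-a_i$ are at least $c:=\bar d(u_*)>0$ and tend to $\mu$. Consider $U'_i=\Gamma_{k,i}(U'_k)$ for $k\le i\le n$ in two cases:
\begin{itemize}
\item[(a)] $k=0$ and $U'_0=G$;
\item[(b)] $n/3\le k\le2n/3$ and $U'_k=a_k+s\sqrt n$, with $s$ fixed.
\end{itemize}
Put
$$R=\sum_{i=k}^{n-1}|\bar d(U'_i)-\bar d(a_i)|,\qquad \Delta=\max_{k\le i\le n}|U'_i-a_i|,$$
and let $M_i=\sum_{j=k}^{i-1}(d_j(U'_j)-\bar d(U'_j))$. This is a martingale with $\EE\max_i|M_i|\le C\sqrt n$, and
$$\Delta\le|U'_k-a_k|+\max_i|M_i|+R.$$
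Each point of $\mathbb R$ lies in at most $1+2\Delta/c$ of the intervals $[a_i-\Delta,a_i+\Delta]$. Since $\bar d$ is monotone, for every $v_0$,
$$R\le\mu\,\#\{i:\min(U'_i,a_i)<v_0\}+(\mu-\bar d(v_0))(1+2\Delta/c).$$
For fixed $v_0$, the number of these indices $i$ has bounded mean in case (a), by \eqref{gumbel}, and is zero for large $n$ in case (b). As $\mu-\bar d(v_0)$ can be made arbitrarily small, the last two displays give, in both cases,
\begin{equation}\label{ER}
\EE R=o(\sqrt n).
\end{equation}
In case (b), the difference between $M_n$ and $S_n-S_k-(n-k)\mu$ is a sum of martingale differences with total variance at most $n\EE(X-d_0(U'_k))^2=o(n)$. Hence
\begin{equation}\label{clt}
\Gamma_{k,n}(a_k+s\sqrt n)=a_n+s\sqrt n+\big(S_n-S_k-(n-k)\mu\big)+o_\PP(\sqrt n).
\end{equation}

\textit{Step 3: normal approximation at an intermediate time.} From now on $X$ is non-lattice. Let $\zeta_k$ be the density of $U_k$, and $\varphi_k$ the normal density with mean $a_k$ and variance $k\sigma^2$. We claim that, for a suitable $k=k(n)\in[n/3,2n/3]$,
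\begin{equation}\label{L1conv}
\|\zeta_k-\varphi_k\|_1\to0.
\end{equation}

By monotonicity and independence,
$$e_j:=\EE|d_j(U_j)-d_j(a_j)|=\EE|\bar d(U_j)-\bar d(a_j)|.$$
So $\sum_{j<n}e_j=o(\sqrt n)$ by \eqref{ER}. The numbers $E_k=\sum_{j<k}e_j(k-j)^{-3/4}$ therefore satisfy $\sum_{k\le n}E_k=o(n^{3/4})$. Choose $k\in[n/3,2n/3]$ minimizing $E_k$. Then $E_k=o(n^{-1/4})$.

Let $\hat\zeta_j$ and $\psi_j$ be the characteristic functions of $U_j$ and $d_j(a_j)$. Then $|\hat\zeta_{j+1}(t)-\hat\zeta_j(t)\psi_j(t)|\le|t|e_j$. Since $d_0(a_j)\uparrow X$ and $\EE X^2<\infty$, the functions $\psi_j$ converge to the characteristic function of $X$ locally uniformly, together with two derivatives. So for each $A>0$ there is $c_A>0$ such that $|\psi_j(t)|\le e^{-c_At^2}$ for $|t|\le A$ and all large $j$. Telescoping gives
$$\Big|\hat\zeta_k(t)-\hat\zeta_0(t)\prod_{j<k}\psi_j(t)\Big|\le C_A\sum_{j<k}e_j|t|e^{-c_A(k-j)t^2},\qquad|t|\le A.$$
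The $L^2$ norm of the right side is at most $C_AE_k=o(n^{-1/4})$. Also, $\hat\zeta_0\prod_{j<k}\psi_j$ is within $o(n^{-1/4})$ of $e^{ita_k-k\sigma^2t^2/2}$ in $L^2[-A,A]$. This follows from the central limit theorem and dominated convergence, after rescaling $t$ by $\sqrt k$.

The derivative of the density of $G$ decays at least exponentially. So \eqref{gumbel} and \eqref{L1} give $\|\zeta_k'\|_1\le C$ and $\|\zeta_k'\|_\infty\le C/\sqrt k$. By Plancherel's theorem,
$$\int_{|t|>A}|\hat\zeta_k(t)|^2dt\le \frac{C}{A^2\sqrt k}.$$
As $A$ is arbitrary, $\|\zeta_k-\varphi_k\|_2=o(n^{-1/4})$. Now write $\|\zeta_k-\varphi_k\|_1=2\int(\varphi_k-\zeta_k)^+$, apply the Cauchy--Schwarz inequality on $\{|u-a_k|\le B\sqrt n\}$, and let $B\to\infty$. This proves \eqref{L1conv}.

\textit{Step 4: the local limit theorem for $U_n$.} It suffices to prove \eqref{L2} at arbitrary points $y=y_n$, along subsequences on which
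$$k/n\to\alpha,\qquad (y_n-a_n)/\sqrt n\to\theta\in[-\infty,\infty].$$
Let $I=[y_n,y_n+h]$ and $I_j=\Gamma_{j,n}^{-1}(I)$. These are intervals of length at most $h$, and $I_k$ is independent of $U_k$. By \eqref{anti}, $\PP(u\in I_k)\le C_h/\sqrt n$ for $u\ge u_*$. Both $\zeta_k$ and $\varphi_k$ give exponentially small mass to $(-\infty,u_*)$. Hence \eqref{L1conv} yields
\begin{equation}\label{pull}
\PP(U_n\in I)=\int\zeta_k(u)\PP(u\in I_k)\,du=\EE\int_{I_k}\varphi_k(u)\,du+o(n^{-1/2}).
\end{equation}
Let $u_n$ be the left endpoint of $I_k$. Then $u_n\le a_k+s\sqrt n$ if and only if $\Gamma_{k,n}(a_k+s\sqrt n)\ge y_n$. By \eqref{clt}, $(u_n-a_k)/\sqrt n$ converges in law to $\theta-\sigma\sqrt{1-\alpha}\,\mathcal N$, where $\mathcal N$ is standard normal. If $\theta=\pm\infty$, it follows that \eqref{pull} is $o(n^{-1/2})$.

Let $\theta$ be finite. We show that $|I_k|\to h$ in probability. The difference $|I_{j+1}|-|I_j|$ is the increment of $\tilde d_j$ over $I_{j+1}$, and $I_{j+1}$ is independent of $\xi_j$. Let $\nu$ be the Stieltjes measure of $\EE\tilde d_0$, which is finite. If $u_n\ge v_0$, then $I_j\subset[v_0,\infty)$ for all $j\ge k$. So, for $v_0\ge u_*$,
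$$\EE\big[h-|I_k|;\,u_n\ge v_0\big]\le\int_{v_0}^\infty\sum_{i\ge0}\PP(\Gamma_{0,i}(v)\in I)\,\nu(dv)\le C_h\,\nu([v_0,\infty)).$$
The last inequality holds because $\Gamma_{0,i}(v)$ never decreases in $i$, and at each step it increases by at least $\beta_2$ with conditional probability at least $p$. Since $\PP(u_n\ge v_0)\to1$ for every $v_0$, we get $|I_k|\to h$ in probability.

By \eqref{pull}, bounded convergence and the convolution formula for normal densities, we conclude in all cases that
\begin{equation}\label{LU}
\sqrt n\,\PP(y_n\le U_n\le y_n+h)\to h\,c_\theta,\qquad c_\theta=\sigma^{-1}\varphi(\theta/\sigma),
\end{equation}
where $c_{\pm\infty}=0$.

\textit{Step 5: removing $G$.} By \eqref{L1}, the measures $\lambda_n=\sqrt n\,\PP(\ln Z_n-y_n\in\cdot)$ give uniformly bounded mass to unit intervals. Let $\lambda$ be a vague limit point. Relation \eqref{LU} also holds when a constant is added to $y_n$. So, by \eqref{gumbel}, the convolution of $\lambda$ with the law of $G$ is $c_\theta$ times Lebesgue measure.

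Let $\phi$ be continuous with compact support. Then $\phi*\lambda-c_\theta\int\phi$ is bounded and continuous, and its convolution with the density of $G$ vanishes. The characteristic function of $G$ is Euler's gamma function at $1-it$, which has no zeros. By Wiener's theorem \cite[Chapter 9]{Ru}, the translates of this density span a dense subspace of $L^1(\mathbb R)$. Hence $\phi*\lambda=c_\theta\int\phi$, so $\lambda$ is $c_\theta$ times Lebesgue measure. It follows that $\lambda_n([0,h])\to hc_\theta$, which proves \eqref{L2}. \hfill$\Box$

\end{document}
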